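# Meta-Reinforcement Learning with Regularized Policy Adaptation: Exactly When the All-task Optimum Is Reachable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many meta-reinforcement learning methods collect data once with a meta-policy and then maximize a regularized surrogate of the return. We determine when such methods can reach the optimal policy of every task. The meta-policy, the regularizer and the policy architecture may be arbitrary and tuned to the task distribution. Tasks share finite dynamics in which every state is visited, and their rewards have a positive density. With the standard surrogate, the expected optimality gap can be driven to zero if and only if the environment is a contextual bandit. If the surrogate is also learned, among all surrogates bilinear in reward and policy, this is possible if and only if the environment's influence graph is acyclic. We also determine the worst-case gap of the standard surrogate in every such environment, up to factors depending only on the discount and a coverage coefficient. On an explicit family, every method that solves or merely improves the standard surrogate loses almost the entire return, although a single gradient step on a suitable architecture is nearly optimal.

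## 1 Introduction

Meta-reinforcement learning (meta-RL) uses a distribution of training tasks to learn a prior from which a new task can be solved with little interaction. In optimization-based meta-RL, the prior is a meta-policy, and a within-task algorithm adapts it using data from the new task. Since interaction is expensive, the central case is *one-time data collection*, in which only the meta-policy is run.

The data can be used in two ways. MAML [2] takes one policy gradient step. Bilevel methods [1, 4, 5] solve a regularized lower-level problem. Xu and Zhu [1] argue that the second approach makes better use of the data, and propose a universal policy adaptation that maximizes the surrogate of TRPO and PPO [9, 10] minus an arbitrary policy distance.

They evaluate it against the **all-task optimum**, that is, against each task's own optimal policy. Their upper bound contains a task-variance term that remains after unlimited meta-training. It is not known whether a better distance, architecture or meta-policy can remove the remaining gap. When the tasks share their dynamics, lack of information is no obstacle, because the advantage function of the meta-policy determines an optimal policy. We show that the obstacle is the act of solving the lower-level problem, and we identify the environments in which it arises.

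**Table 1: Optimality results for optimization-based meta-RL**

| | Comparator | Lower-level problem | Result |
|---|---|---|---|
| [5] | best meta-parameter | KL regularizer | upper bound |
| [1, 7] | all-task optimum | KL or Euclidean regularizer | upper bound with a task-variance term |
| This paper | all-task optimum | every regularizer and architecture | zero gap iff contextual bandit; two-sided bounds |
| This paper | all-task optimum | also every bilinear surrogate | zero gap iff acyclic influence graph |

**Main contribution.** (i) We classify the environments in which one-time regularized adaptation can reach the all-task optimum (Theorem 1). With the standard surrogate, it fails as soon as one action affects one transition. With a learned surrogate, it succeeds exactly when there is no cycle of states whose decisions affect each other's visitation. (ii) We show that the worst-case gap of the standard surrogate is proportional to the *controllability* of the environment (Theorem 2). A KL step from the uniform policy attains this order. (iii) We give tasks on which every solver, and every update that does not decrease the surrogate, earns a vanishing fraction of the optimal return (Theorem 3). One gradient step can solve the same tasks (Proposition 2). Solving the lower-level problem can therefore be much worse than taking one step on it.

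## 2 Related works

**Theory of optimization-based meta-RL.** Paper [6] proves convergence of the meta-objective, and [5] bounds the suboptimality of its stationary points. Papers [1, 7] bound the gap to the task-specific optima in terms of task similarity. These upper bounds are consistent with our results, since our tasks need not be similar. The lower bound of [11] for policy mirror descent concerns a constructed MDP, a chosen initial policy and state-wise mirror maps. Ours hold in every covered environment, for the best meta-policy, and for regularizers that couple states. In particular, they cover one step with a learned mirror map [12].

**Expressive power of adaptation.** Finn and Levine [3] prove that one gradient step on a deep network can approximate any supervised learning procedure. Proposition 2 is a simple RL instance of their idea, built on a differentiable planner as in [13], and serves only as a comparator. Zheng et al. [14] give rank obstructions for forward-backward representations and propose one improvement step from a fixed policy. That step is a linear solver in our sense, and our obstruction holds at every rank. In stochastic convex optimization, [15] separates SGD from every regularized empirical risk minimizer. That separation is statistical, while ours persists with exact value functions.

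**Mechanism design and transport.** The monotonicity of maximizers in Proposition 1 is classical [16]. It is also known to restrict the orientation of boundaries between decisions [17]. Our positive construction borrows the widely separated weights by which [18] obtains a triangular transport as a limit of optimal transports. Our hard tasks use potential-based shaping [19].

## 3 Problem statement

**MDP.** An environment consists of finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a discount $\gamma\in(0,1)$, an initial distribution $\rho$, and transition laws $P(s,a)$. Measures on states are row vectors and functions are column vectors. Let $H=1/(1-\gamma)$.

**Policy and value function.** For a stationary policy $\pi$, let $P_\pi$ be its transition matrix, $G_\pi=(I-\gamma P_\pi)^{-1}$, and $\nu^\pi=(1-\gamma)\rho G_\pi$. For $r\in\mathbb R^{\mathcal S\times\mathcal A}$, let $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$ and
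$$V_r^\pi=G_\pi r_\pi,\qquad Q_r^\pi(s,a)=r(s,a)+\gamma P(s,a)V_r^\pi,\qquad A_r^\pi=Q_r^\pi-V_r^\pi .$$
We use the normalized return $J_r(\pi)=\nu^\pi r_\pi$, which is $1-\gamma$ times the return in [1]. The performance difference identity [8] and the resolvent identity are
$$J_r(\pi)-J_r(\pi')=\sum_{s,a}\nu^\pi(s)\pi(a|s)A_r^{\pi'}(s,a),\tag{1}$$
$$G_\pi-G_{\pi'}=\gamma G_\pi(P_\pi-P_{\pi'})G_{\pi'}=\gamma G_{\pi'}(P_\pi-P_{\pi'})G_\pi.\tag{2}$$

**Meta-reinforcement learning.** A task is a reward $r\in[0,1]^{\mathcal S\times\mathcal A}$ drawn from a distribution $\mathbb P$. The dynamics are shared, as in the locomotion benchmarks of [1, 2].

**Optimality metric.** Let $\operatorname{gap}_r(\pi)=\max_{\pi'}J_r(\pi')-J_r(\pi)$. Following [1], an adaptation rule $r\mapsto\hat\pi_r$ is evaluated by its task-expected optimality gap
$$\mathrm{TEOG}=\mathbb E_{r\sim\mathbb P}[\operatorname{gap}_r(\hat\pi_r)]\in[0,1].$$

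**Influence graph and controllability.** For a deterministic $\pi$, let $\pi[s,a]$ be $\pi$ with its action at $s$ replaced by $a$. The *influence graph* has an edge $s\to u$, for $u\ne s$, if $\nu^{\pi[s,a]}(u)\ne\nu^{\pi[s,b]}(u)$ for some $\pi,a,b$. The *controllability* is
$$\Delta=\max_{\pi,\pi'}\tfrac12\|\nu^\pi-\nu^{\pi'}\|_1 .$$
The environment is a *contextual bandit* if $P(s,a)$ never depends on $a$.

## 4 Meta-Reinforcement Learning Framework

**Within-task algorithm.** Let $\pi_\phi$ be the meta-policy, and write $\nu^\phi,G_\phi,Q^\phi_r,A^\phi_r$ for its quantities. One data collection, with exact evaluation, yields the surrogate
$$L_r(\pi)=\sum_{s,a}\nu^\phi(s)\pi(a|s)Q_r^\phi(s,a).$$
An *architecture* is any map $\theta\mapsto\pi_\theta$ from any set $\Theta$ to stationary policies. A *regularizer* is any function $R:\Theta\to\mathbb R$. Neither depends on the test task. A **standard solver** returns $\hat\pi_r=\pi_{\theta_r}$, where
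$$\theta_r\in\operatorname{argmax}_{\theta\in\Theta}\ L_r(\pi_\theta)-R(\theta).\tag{3}$$
No convexity or smoothness is assumed. Problem (3) contains the lower-level problems (1) and (2) of [1], for every distance and every weight $\lambda$. It also contains trust regions, through the choice of $\Theta$. It does not contain MAML, which linearizes the objective in $\theta$.

We also let the surrogate be learned. Let $\mathcal X=\bigoplus_s\mathcal X_s$ be the space of arrays on $\mathcal S\times\mathcal A$ that sum to zero at each state. A **linear solver** uses any linear map $M:\mathbb R^{\mathcal S\times\mathcal A}\to\mathcal X$ and returns $\pi_{\theta_r}$, where
$$\theta_r\in\operatorname{argmax}_{\theta\in\Theta}\ \langle Mr,\pi_\theta\rangle-R(\theta).\tag{4}$$
We assume that maximizers exist and that ties are broken by a measurable function of $Mr$. Centering at each state changes the objective only by a constant, so (3) is a case of (4). So are surrogates with learned state weights, a different discount, several fixed behavior policies, or any critic that is linear in the reward.

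**Meta-algorithm.** We grant perfect meta-training, with full knowledge of $\mathbb P$ and of the environment. Let $\mathcal E_{\rm std}(\mathbb P)$ be the infimum of the TEOG over all meta-policies, architectures and regularizers in (3). Let $\mathcal E_{\rm lin}(\mathbb P)$ be the infimum over all linear solvers.

Call a rule a *$\xi$-solver* if it returns any $\theta_r$ whose objective in (3) is within $\xi$ of the supremum. This allows for optimization error and for small errors in the surrogate.

**Proposition 1 (Monotonicity).** *For all tasks $r,r'$, a linear solver satisfies $\langle M(r-r'),\hat\pi_r-\hat\pi_{r'}\rangle\ge0$, and a $\xi$-solver satisfies $L_{r-r'}(\hat\pi_r-\hat\pi_{r'})\ge-2\xi$.*

To see this, compare $\theta_r$ with $\theta_{r'}$ in each of the two objectives and add the inequalities. The regularizer cancels.

## 5 Theoretical Results

### 5.1 Assumption

We use the state-visit condition of [1], uniformly over policies.

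**Assumption 1.** There is $\epsilon>0$ such that $\nu^\pi(s)\ge\epsilon$ for all $\pi$ and $s$.

Quantitative bounds use a *coverage coefficient*. This is any $\kappa\ge1$ for which some positive measure $w$ satisfies
$$w\le\nu^\pi\le\kappa w\quad\text{and}\quad(1-\gamma)wG_\pi\le\kappa w\qquad\text{for all }\pi.\tag{5}$$

**Remark 1.** The choice $w\equiv\epsilon$ gives $\kappa=1/\epsilon$. If $\nu^\pi\le C\rho$ for all $\pi$, then $w=(1-\gamma)\rho$ gives $\kappa=CH$. Thus $\kappa$ need not grow with $|\mathcal S|$.

### 5.2 Reachability of the all-task optimum

**Theorem 1 (Classification).** *Suppose that Assumption 1 holds and that $\mathbb P$ has a positive density on $[0,1]^{\mathcal S\times\mathcal A}$. Then:*

*(i) $\mathcal E_{\rm std}(\mathbb P)=0$ if and only if the environment is a contextual bandit.*

*(ii) $\mathcal E_{\rm lin}(\mathbb P)=0$ if and only if the influence graph has no directed cycle.*

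*In both positive cases, the gap can be made arbitrarily small for all tasks simultaneously.*

The proof is in Appendix B. Monotonicity forces the boundary between two actions at a state to have a fixed orientation in reward space. The true boundary bends whenever the optimal action changes at a state that this decision influences. A learned surrogate can avoid the conflict by giving the influenced state a much larger weight. Around a cycle this is impossible, and the proof shows that no other ill-conditioned $M$ helps.

If every state has two actions with different transition laws, then the graph has a cycle (Lemma 1). So every linear solver fails in a generic discounted environment. In a time-indexed finite-horizon environment, the graph is acyclic. There our construction reweights a standard surrogate so that later steps count far more than earlier ones.

### 5.3 Size of the optimality gap

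**Theorem 2 (Worst-case gap).** *Suppose that Assumption 1 holds, and let*
$$c(\gamma,\kappa)=\frac{10^{-7}}{\kappa^6H^3\sqrt{1+\ln(\kappa H)}} .$$

*(i) There is a finitely supported $\mathbb P$ such that, for every meta-policy, architecture and regularizer, every $\xi$-solver with $\xi\le\Delta/(512\kappa H)$ has $\mathrm{TEOG}\ge c(\gamma,\kappa)\Delta$.*

*(ii) For the uniform meta-policy, the KL solver $\hat\pi_r(a|s)\propto\exp(Q_r^\phi(s,a)/\lambda)$ has $\operatorname{gap}_r(\hat\pi_r)\le4\Delta+\lambda\ln|\mathcal A|$ on every task.*

*Consequently,*
$$c(\gamma,\kappa)\,\Delta\ \le\ \sup_{\mathbb P}\mathcal E_{\rm std}(\mathbb P)\ \le\ 4\Delta .$$

The proof is in Appendix C. The hard distribution is fixed before the meta-policy is chosen. For fixed $\gamma$ and $\kappa$, the bounds match uniformly over all state spaces, action spaces and dynamics. In the worst case, learning all components of (3) thus gains only a constant factor over a KL step with no meta-training.

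### 5.4 Separation from one gradient step

Call a rule an *ascent rule* if $L_r(\hat\pi_r)\ge L_r(\pi_\phi)$ on every task. Nothing else is required, so the rule may know the task. Examples are:

- any descent-free optimizer started at $\pi_\phi$, with a nonnegative penalty that vanishes there, even a reward-dependent one;
- any update that does not decrease the clipped PPO objective, which minorizes the surrogate and agrees with it at $\pi_\phi$;
- one gradient step of size at most $2/\ell$, when $\theta\mapsto L_r(\pi_\theta)$ is $\ell$-smooth.

**Theorem 3 (Almost total loss).** *For every $m\ge2$ there is a deterministic environment with $m+1$ states and $m$ actions that satisfies Assumption 1, and a distribution on $m^2$ tasks, with the following property. For every meta-policy, every standard solver and every ascent rule satisfies*
$$\mathbb E[J_r(\hat\pi_r)]\le 3/\sqrt m\qquad\text{and}\qquad\mathrm{TEOG}\ge\gamma-4/\sqrt m .$$

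**Proposition 2 (One gradient step).** *Under Assumption 1, there is a smooth softmax architecture with $|\mathcal S||\mathcal A|$ parameters, uniform at $\theta=0$, such that the step $\theta'=\alpha\nabla_\theta J_r(\pi_\theta)|_{\theta=0}$ gives $\operatorname{gap}_r(\pi_{\theta'})\le\ln|\mathcal A|/\alpha$ for every task and every $\alpha>0$.*

Both proofs are in Appendix D. The architecture in Proposition 2 depends on the dynamics, and the solvers in Theorems 1–3 have the same freedom. On the tasks of Theorem 3, any near-optimal rule must sometimes *decrease* the surrogate.

## 6 Examples

Two examples show that the hypotheses are needed.

**State coverage.** Start at $s$, where action $a$ stays and action $b$ moves to an absorbing state $u$. Assumption 1 fails, since $u$ can be avoided. Let $\pi_\phi$ play $b$, and put $x=\max_c r(u,c)-r_{\pi_\phi}(u)$. By (1), staying is optimal exactly when $A^\phi_r(s,a)\ge\gamma x$.

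Let $\Theta$ contain all policies that play $b$ at $s$, and those that play $a$ and satisfy $\pi(\cdot|u)\ge(1-\gamma)\pi_\phi(\cdot|u)$. Take $R=0$. The best surrogate gains in the two groups are $\gamma x$ and $(1-\gamma)A_r^\phi(s,a)+\gamma^2x$. So this standard solver is optimal on every task, although the environment is not a contextual bandit.

**One-time data collection.** A KL step from a positive meta-policy returns a policy from which $A_r^\phi$ can be recovered. By (1), this determines an optimal policy. A second round, with an arbitrary constraint depending on the current policy, can enforce that optimum. So impossibility at our level of generality is specific to one round.

## 7 Conclusion

We characterized when one-time regularized adaptation can reach the all-task optimum. Under state coverage, no distance, architecture or meta-policy removes the gap of the standard surrogate outside contextual bandits. Its worst case is proportional to controllability. Learning the surrogate removes the gap exactly in environments with acyclic influence.

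---

# Appendix: Analysis and Proof

## A Auxiliary Results

Assumption 1 holds throughout. For $V\in\mathbb R^{\mathcal S}$, define
$$OV(s)=\gamma\Big(\max_aP(s,a)V-\min_aP(s,a)V\Big).$$

**Lemma 1.** *A state $s$ has an outgoing edge if and only if $P(s,a)$ depends on $a$.*

*Proof.* By (2),
$$\nu^{\pi[s,a]}-\nu^{\pi[s,b]}=\gamma\,\nu^{\pi[s,a]}(s)\,(P(s,a)-P(s,b))\,G_{\pi[s,b]}.\tag{6}$$
This vector is nonzero exactly when $P(s,a)\neq P(s,b)$. It sums to zero, so it is then nonzero at some $u\ne s$. ∎

**Lemma 2.** *For any $\pi$ and $f\in\mathbb R^{\mathcal S}$, there are policies $\pi^\pm$ and functions $o^\pm\ge0$ such that*
$$O(G_\pi f)=o^++o^-,\qquad \nu^{\pi^+}o^++\nu^{\pi^-}o^-=(\nu^{\pi^+}-\nu^{\pi^-})f .$$
*Hence $w\,O(G_\pi f)\le(\max f-\min f)\Delta$, and $w\,O(G_\pi\mathbf 1_u)\le(\kappa-1)w(u)$ for every state $u$.*

*Proof.* Regard $f$ as a reward. Let $o^+=\max_aA_f^\pi$ and $o^-=-\min_aA^\pi_f$, attained by $\pi^+$ and $\pi^-$. Apply (1) to $(\pi^+,\pi)$ and $(\pi^-,\pi)$, and subtract. The last claims follow from (5). ∎

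**Lemma 3.** *There is $g\in[0,1]^{\mathcal S}$ such that $D=Og$ satisfies $\Delta/(\kappa H)\le wD\le\Delta$.*

*Proof.* Choose $\pi,\pi'$ and $f\in[0,1]^{\mathcal S}$ with $(\nu^\pi-\nu^{\pi'})f=\Delta$. Let $g=(1-\gamma)G_{\pi'}f$. By (1), $\Delta\le\nu^\pi O(G_{\pi'}f)\le\kappa H\,wD$. Lemma 2 gives the upper bound. ∎

**Lemma 4.** *Let $\bar F(s)=\max_{\pi,a,b}\|\gamma(P(s,a)-P(s,b))G_\pi\|_2$. Then $\bar F\le2H$ and $w\bar F\le6\kappa H\Delta$.*

*Proof.* The first claim follows from $\|\cdot\|_2\le\|\cdot\|_1$. Fix a policy $\pi_1$, and let $F_1(s)$ be the same maximum with $\pi=\pi_1$. For independent uniform signs $\zeta$, Khinchin's inequality [20] states that $\|k\|_2\le\sqrt2\,\mathbb E|k\zeta|$. So $F_1\le\sqrt2\,\mathbb E\,O(G_{\pi_1}\zeta)$, and Lemma 2 gives $wF_1\le2\sqrt2\Delta$.

Row $u$ of $\gamma(P_\pi-P_{\pi_1})G_{\pi_1}$ has norm at most $F_1(u)$, by convexity. Let $U$ be the optimal value function of the state reward $F_1$. By (2),
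$$\|\gamma(P(s,a)-P(s,b))G_\pi\|_2\le F_1(s)+\gamma(P(s,a)+P(s,b))G_\pi F_1\le2U(s).$$
Finally, (5) gives $wU\le\kappa H\,wF_1$, and $4\sqrt2\le6$. ∎

**Lemma 5.** *Let $e$ be the reward with $e(s,a)=1$, $e(s,b)=-1$ and all other entries zero. Then $Q^\pi_e(s,a)-Q_e^\pi(s,b)\ge1$ for every $\pi$.*

*Proof.* Let $v=V_e^\pi(s)$. Reward is earned only at $s$, so $A_e^\pi(s,c)=e(s,c)-(1-h_c)v$. Here $h_c\in[0,\gamma]$ is the expected discount at the first return to $s$ after action $c$.

If $v=0$, the difference is $2$. If $v>0$, every action other than $a$ has negative advantage, and that of $b$ is below $-1$. Advantages average to zero under $\pi$, so that of $a$ is nonnegative. The case $v<0$ is symmetric. ∎

## B Proof of Theorem 1

### B.1 Boundaries between optimal policies

In this appendix, $\pi$ and $\pi'$ are deterministic. Define
$$y_r^\pi(s,a)=J_r(\pi[s,a])-J_r(\pi)=\nu^{\pi[s,a]}(s)A_r^\pi(s,a),\qquad n^\pi_{sab}(r)=y_r^\pi(s,a)-y_r^\pi(s,b).$$
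A reward that vanishes on the actions of $\pi$ equals its own advantage function. This gives the following fact.

**(F)** The map $r\mapsto y_r^\pi$ is onto the arrays that vanish at all pairs $(s,\pi(s))$.

A reward is *regular* if it lies in the open unit cube and has a unique optimal policy $\pi_r^*$.

A subspace $W$ of rewards is a *partition space* if there are equivalence relations $\sim_s$ on $\mathcal A$ such that, for every $\pi$,
$$W=\{r:\ y_r^\pi(s,a)=y_r^\pi(s,b)\text{ whenever }a\sim_sb\}.$$
The whole space is a partition space with singleton classes. By (F), $n^\pi_{sab}$ is nonzero on $W$ whenever $a\not\sim_sb$.

A linear map $N:W\to\mathcal X$ is *compatible* if $\langle N(r-r'),\pi_r^*-\pi_{r'}^*\rangle\ge0$ for all regular $r,r'$ with $r-r'\in W$. Write $\ell_{sab}(v)=Nv(s,a)-Nv(s,b)$.

**Lemma 6.** *(a) If $n^\pi_{sab}(v)>0$, there are regular $r,r'$ with $\pi^*_r=\pi[s,a]$ and $\pi^*_{r'}=\pi[s,b]$ such that $r-r'$ is a positive multiple of $v$.*

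*(b) Let $N$ be compatible on a partition space $W$, and let $a\not\sim_sb$. For every $\pi$, the functional $\ell_{sab}$ is a multiple of $n^\pi_{sab}$ on $W$.*

*(c) Suppose also that $\nu^{\pi'[s,a]}(u)\ne\nu^{\pi'[s,b]}(u)$ for some $\pi'$ and some $u\ne s$ that has at least two classes. Then $\ell_{sab}=0$ on $W$.*

*Proof.* (a) Let $r^0$ equal $2/3$ on the actions used by $\pi[s,a]$ or $\pi[s,b]$, and $1/3$ elsewhere. By Assumption 1, these two are its only deterministic optimal policies. Take $r^0\pm tv$ for small $t>0$. Each has a unique deterministic optimum. By (1) and Assumption 1, it is also unique among stochastic policies.

(b) By (a), $\ell_{sab}\ge0$ on the nonempty open half-space $\{n^\pi_{sab}>0\}$ of $W$. So it vanishes on the boundary of that half-space.

(c) Choose $c\not\sim_u\pi'(u)$, and let $\pi=\pi'[u,c]$. By (F), some $v\in W$ has $y_v^\pi$ equal to one on the class of $\pi'(u)$ at $u$, and zero elsewhere. Then $n^\pi_{sab}(v)=0$. Since $A_v^\pi$ is supported on $u$, identity (1) gives
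$$n^{\pi'}_{sab}(v)=\big(\nu^{\pi'[s,a]}(u)-\nu^{\pi'[s,b]}(u)\big)A_v^\pi(u,\pi'(u))\ne0 .$$
A multiple of both functionals must therefore be zero. ∎

**Lemma 7.** *Let rules $\hat\pi^k$ have $\mathrm{TEOG}\to0$. Let $r,r'$ be regular, and let $v_k\to r-r'$. For large $k$ there are tasks $x_k$ and $x_k+v_k$ such that $\hat\pi^k_{x_k}\to\pi^*_{r'}$ and $\hat\pi^k_{x_k+v_k}\to\pi^*_r$.*

*Proof.* The density is positive, so the gaps tend to zero in Lebesgue measure. On a small ball around a regular reward, the optimal policy is constant and all other actions have advantage bounded away from zero. By (1) and Assumption 1, the gap there is at least a constant times the distance to that policy.

Hence $\hat\pi^k$ converges in measure to $\pi_r^*$ near $r$, and to $\pi^*_{r'}$ near $r'$. Choose $x_k$ in a smaller ball around $r'$ so that $x_k$ and $x_k+v_k$ avoid the two exceptional sets, whose measures tend to zero. ∎

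### B.2 Proof of part (i)

In a contextual bandit $\Delta=0$, so Theorem 2(ii) applies with $\lambda\to0$.

Conversely, suppose that a sequence of standard solvers has $\mathrm{TEOG}\to0$. Along a subsequence, the meta-policies converge to some $\pi_\phi$. Their maps $M_k$ then converge to the map $N$ of $\pi_\phi$. By Proposition 1 and Lemma 7, $N$ is compatible on the whole space.

For $a\ne b$, the functional $\ell_{sab}(v)=\nu^\phi(s)(Q_v^\phi(s,a)-Q_v^\phi(s,b))$ is nonzero, because $Q_v^\phi=v$ whenever $v_{\pi_\phi}=0$. By Lemma 6(c), the graph has no edge. By Lemma 1, the environment is a contextual bandit. ∎

### B.3 Proof of part (ii): a cycle prevents zero gap

Fix a directed cycle, and suppose that linear solvers with maps $M_k$ have $\mathrm{TEOG}\to0$.

**Separating scales.** Pass to a subsequence along which the rank of $M_k$ is constant, its singular vectors converge, and all ratios of nonzero singular values converge in $[0,\infty]$. Group singular values whose ratios have finite positive limits. This gives blocks $j=1,\dots,K$ of decreasing magnitude, with $K=0$ allowed.

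Let $m_{k,j}$ be the largest singular value in block $j$. Let $N_j$ be the limit of the block-$j$ part of $M_k/m_{k,j}$. The ranges of the $N_j$ are mutually orthogonal subspaces of $\mathcal X$. Put $W_j=\bigcap_{i<j}\ker N_i$, and note that $N_j(W_j)$ is the whole range of $N_j$.

For $v\in W_j$, let $v_k$ be its projection orthogonal to the right singular vectors of $M_k$ in blocks $1,\dots,j-1$. Then $v_k\to v$. If $j\le K$, then $M_kv_k/m_{k,j}\to N_jv$. So Proposition 1 and Lemma 7 show that $N_j$ is compatible on $W_j$.

If $j=K+1$, then $M_kv_k=0$. The solver's output depends only on $M_kr$, so Lemma 7 gives
$$\pi_r^*=\pi_{r'}^*\quad\text{for all regular }r,r'\text{ with }r-r'\in W_{K+1}.\tag{7}$$

**Induction.** We prove the following for $j=1,\dots,K+1$.

1. $W_j$ is a partition space.
2. The ranges of $N_1,\dots,N_{j-1}$ span $\bigoplus_sY_s$, where $Y_s\subseteq\mathcal X_s$ has dimension $|\mathcal A|$ minus the number of classes at $s$.
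3. For each edge $s\to u$ of the cycle, $a\sim_sb$ implies $\nu^{\pi[s,a]}(u)=\nu^{\pi[s,b]}(u)$ for all $\pi$.

Property 3 implies that every state of the cycle has at least two classes. All three properties hold for $j=1$.

Assume them for some $j\le K$, and take $N=N_j$. Call an inequivalent pair $a,b$ at $s$ *active* if $\ell_{sab}\ne0$ on $W_j$. Form new classes by merging along active pairs. Fix any $\pi$, and consider $v\in W_j$.

If $s$ has one old class, then $Y_s=\mathcal X_s$. Orthogonality of the ranges gives $N_jv(s,\cdot)=0$.

If $s$ has at least two old classes, the inequivalent pairs form a connected graph on $\mathcal A$. Their differences $\ell_{sab}(v)$ thus determine the zero-sum vector $N_jv(s,\cdot)$. By Lemma 6(b), each is a multiple of $y_v^\pi(s,a)-y^\pi_v(s,b)$, with a nonzero coefficient exactly for active pairs. So $N_jv(s,\cdot)$ is a linear function of $y_v^\pi(s,\cdot)$ alone. It vanishes exactly when $y_v^\pi(s,\cdot)$ is constant on the new classes.

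Since $\pi$ was arbitrary, property 1 holds for $W_{j+1}$. By (F), the vectors $y_v^\pi(s,\cdot)$ vary independently across states. So the range of $N_j$ is a direct sum over states, and its dimension at $s$ is the decrease in the number of classes. It is orthogonal to the earlier ranges, which gives property 2.

For a cycle edge $s\to u$, Lemma 6(c) shows that no active pair at $s$ changes the visitation of $u$. Property 3 follows by transitivity.

**Contradiction.** A cycle state still has an inequivalent pair in $W_{K+1}$. By (F) and Lemma 6(a), this contradicts (7). ∎

### B.4 Proof of part (ii): acyclicity suffices

Number the states $1,\dots,|\mathcal S|$ so that $s\to u$ implies $u<s$. Fix a deterministic policy $\pi^\circ$. Let $\pi^s$ agree with $\pi$ on the states below $s$, and with $\pi^\circ$ elsewhere.

**Optimality can be checked in order.** Let $b=\pi(s)$ and $d=\gamma(P(s,a)-P(s,b))G_\pi$. By (6), $d$ vanishes on the states above $s$. The policy $\pi^s[s,b]$ differs from $\pi$ only on those states, so by (2) it has the same vector $d$. Since $A_r^\pi(s,a)=r(s,a)-r(s,b)+d\,r_\pi$, we obtain
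$$A_r^\pi(s,a)=A_r^{\pi^s[s,b]}(s,a)=\frac{J_r(\pi^s[s,a])-J_r(\pi^s[s,b])}{\nu^{\pi^s[s,a]}(s)} .$$
Suppose that, at every $s$, the action $\pi(s)$ maximizes $a\mapsto J_r(\pi^s[s,a])$ up to an error $\eta$. Then (1) gives $\operatorname{gap}_r(\pi)\le\eta/\epsilon$.

Let $x_s\in\mathcal X_s\cap[-1,1]^{\mathcal A}$ be $y_r^{\pi^\circ}(s,\cdot)$ minus its average over actions. Actions at states below $s$ do not affect the visitation of $s$. Applying (1) with $\pi'=\pi^\circ$ therefore gives
$$J_r(\pi^s[s,a])=x_s(a)+o_s(a;\pi_{<s},x_{<s})+\text{a term independent of }a.$$
Here $o_s$ is determined by the environment and is linear in $x_{<s}$, because $A_r^{\pi^\circ}(u,\cdot)$ is a linear function of $x_u$.

**The solver.** Fix $\delta,\omega\in(0,1/2)$. Let $\theta=(\pi,p)$, with $\pi$ deterministic and $p_s\in\mathcal X_s\cap[-1,1]^{\mathcal A}$. Define
$$\pi_\theta(a|s)=(1-\delta)\mathbf 1\{a=\pi(s)\}+\delta\,\frac{1+p_s(a)}{|\mathcal A|},\qquad Mr(s,\cdot)=\omega^sx_s,$$
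$$R(\theta)=\sum_s\omega^s\Big[\frac{\delta\|p_s\|^2}{2|\mathcal A|}-(1-\delta)\,o_s(\pi(s);\pi_{<s},p_{<s})\Big].$$
The parameter set is compact and the objective is continuous, so a measurable maximizer exists. Up to a constant, the objective is $\sum_s\omega^sB_s$, where
$$B_s=(1-\delta)\big[x_s(\pi(s))+o_s(\pi(s);\pi_{<s},p_{<s})\big]-\frac{\delta\|p_s-x_s\|^2}{2|\mathcal A|}.$$

Each $B_s$ is uniformly bounded and depends only on the coordinates up to $s$. At a maximizer, changing $(\pi(s),p_s)$ can therefore raise $B_s$ by at most a constant times $\omega$. All constants here depend only on the environment.

It follows that $\|p_s-x_s\|\le C\sqrt{\omega/\delta}$ for all $s$. Hence $\pi(s)$ maximizes $J_r(\pi^s[s,\cdot])$ up to $C'\sqrt{\omega/\delta}$. By (1), $|J_r(\pi_\theta)-J_r(\pi)|\le H\delta$. So every task has
$$\operatorname{gap}_r(\pi_\theta)\le C'\sqrt{\omega/\delta}\,/\epsilon+H\delta.$$
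Take $\omega=\delta^3$ and let $\delta\to0$. ∎

By (1), this $Mr$ is a linear function of $A_r^\phi$ for any meta-policy. It therefore needs only one data collection.

## C Proof of Theorem 2

### C.1 Upper bound

Let $\bar r(s)=\max_ar(s,a)$. The KL step satisfies
$$\sum_a\hat\pi_r(a|s)Q_r^\phi(s,a)\ge\max_aQ_r^\phi(s,a)-\lambda\ln|\mathcal A|.$$
Apply Lemma 2 with $\pi=\pi_\phi$ and $f=r_{\pi_\phi}$. Since also $\bar r-r_{\hat\pi_r}\le1$,
$$\bar r-r_{\hat\pi_r}\le\min(1,o^+)+\min(1,o^-)+\lambda\ln|\mathcal A| .$$
We have $\nu^{\hat\pi_r}\min(1,o^\pm)\le\nu^{\pi^\pm}o^\pm+\Delta$. By Lemma 2, these two terms sum to at most $3\Delta$. Finally, $\max_\pi J_r(\pi)\le\nu^{\hat\pi_r}\bar r+\Delta$. ∎

### C.2 The hard distribution

We build pairs of tasks whose optimal policies violate Proposition 1.

Take $g$ and $D$ from Lemma 3, and put $F=D+4\bar F$. Then $F\le9H$ and $wF\le25\kappa H\Delta$. Set
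$$\delta_0=\frac{\Delta}{8\kappa H},\qquad\eta=\frac1{16000\,\kappa^4H^2},\qquad t=\sqrt{2\ln(1/\eta)} .$$
At each state choose distinct actions $a_s$ and $b_s$ that respectively maximize and minimize $P(s,\cdot)g$. Let
$$\psi_g(s,a)=g(s)-\gamma P(s,a)g,\qquad\bar\psi(s)=\tfrac12\big(\psi_g(s,a_s)+\psi_g(s,b_s)\big).$$
A *test* is one of the four pairs $(\psi,q)=(\psi_g,\pm1)$ or $(1,\pm\bar\psi)$. In each test, $|\psi|\le1$ and $|q|\le1$. For every meta-policy, $Q_\psi^\phi(s,a)$ equals $g(s)$ or $H$, so it does not depend on $a$.

Given a test, draw two deterministic policies $\sigma_\pm$, independently across states:

| $(\sigma_+(s),\sigma_-(s))$ | $(a_s,a_s)$ | $(b_s,b_s)$ | $(a_s,b_s)$ | $(b_s,a_s)$ |
|---|---|---|---|---|
| probability | $1/4$ | $1/4$ | $(1+q(s))/4$ | $(1-q(s))/4$ |

An action is *used* at $s$ if $\sigma_+$ or $\sigma_-$ plays it there. Define
$$z(s,a)=\begin{cases}0&a\text{ is used},\\4\psi(s,a)&a\in\{a_s,b_s\}\text{ is unused},\\\psi(s,a)&\text{otherwise.}\end{cases}$$
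Then $\mathbb Ez=\psi$ and $|z|\le4$. Let $r_\pm=1-c_\pm$, where
$$c_\pm(s,a)=\begin{cases}0&a=\sigma_\pm(s),\\\eta F(s)&a=\sigma_\mp(s)\ne\sigma_\pm(s),\\\frac12\mp\frac1{16}z(s,a)&a\text{ is unused.}\end{cases}$$
These rewards lie in $[0,1]$, and $\sigma_\pm$ earns the maximal return $1$. So, for every policy $\pi$,
$$\operatorname{gap}_{r_\pm}(\pi)\ge\sum_{s,a}w(s)\pi(a|s)c_\pm(s,a).\tag{8}$$
Also, $r_+-r_-=z/8+z'$ with $|z'(s,a)|\le\eta F(s)$.

The distribution $\mathbb P$ chooses a uniform test, draws $\sigma_\pm$, and returns $r_+$ or $r_-$ with equal probability. It does not depend on the meta-policy.

### C.3 Lower bound

Fix a meta-policy and a $\xi$-solver. Let $\pi_\pm$ be its outputs on $r_\pm$, and let $\operatorname{gap}_\pm$ be their gaps. Proposition 1 gives
$$-16\xi\le L_z(\sigma_+-\sigma_-)+8L_{z'}(\pi_+-\pi_-)+L_z(\pi_+-\sigma_+)-L_z(\pi_--\sigma_-).\tag{9}$$

**Step 1: some test makes the first term negative.** For a reward $h$, let $h^s$ keep only its entries at $(s,a_s)$ and $(s,b_s)$. Put $\Lambda_s(h)=Q^\phi_{h^s}(s,a_s)-Q^\phi_{h^s}(s,b_s)$.

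Conditioned on either outcome with $\sigma_+(s)\ne\sigma_-(s)$, the mean of $z$ is $\psi-\psi^s$. Since $Q_\psi^\phi$ does not depend on the action,
$$T(\psi,q):=\mathbb E\,L_z(\sigma_+-\sigma_-)=-\tfrac12\sum_s\nu^\phi(s)q(s)\Lambda_s(\psi).$$
The reward $\bar\psi-\psi_g$ equals $D(s)/2$ at $(s,a_s)$ and $-D(s)/2$ at $(s,b_s)$. Lemmas 5 and 3 give
$$T(\psi_g,1)-T(1,\bar\psi)=\tfrac12\sum_s\nu^\phi(s)\Lambda_s(\bar\psi-\psi_g)\ge\tfrac14wD\ge2\delta_0 .$$
Since $T$ is odd in $q$, one of the four tests has $T\le-\delta_0$. Condition on that test from now on.

**Step 2: the second term is small.** The range of $Q_{z'}^\phi(s,\cdot)$ has length at most
$$2\eta F(s)+\sum_u\eta F(u)\,O(G_\phi\mathbf 1_u)(s).$$
Using $\nu^\phi\le\kappa w$ and Lemma 2,
$$|L_{z'}(\pi_+-\pi_-)|\le\kappa(\kappa+1)\eta\,wF\le2\kappa^2\eta\,wF .$$

**Step 3: the last two terms are controlled by the gaps.** Let
$$Z_s=\gamma(P(s,a_s)-P(s,b_s))G_\phi z_{\pi_\phi}.$$
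Its mean is $D(s)$ or $0$. It is a linear combination of independent variables in $[-4,4]$, with coefficient norm at most $\bar F(s)$. Hoeffding's inequality gives $\Pr(|Z_s|>xF(s))\le2e^{-x^2/2}$ for $x\ge1$. Integrating over $x\ge t$,
$$\mathbb E\,(|Z_s|-tF(s))_+\le2\eta F(s).$$

Consider $|Q_z^\phi(s,a)-Q_z^\phi(s,\sigma_\pm(s))|$ for an action $a\ne\sigma_\pm(s)$.

- If $a$ is unused, it is at most $8H\le32H\,c_\pm(s,a)$.
- If $a$ is used, it equals $|Z_s|$, which is at most $(t/\eta)c_\pm(s,a)+(|Z_s|-tF(s))_+$.

These bounds hold pointwise, so $\pi_\pm$ may depend on $z$. Since $t/\eta\ge32H$, inequality (8) gives
$$\mathbb E|L_z(\pi_\pm-\sigma_\pm)|\le\frac{\kappa t}\eta\,\mathbb E\operatorname{gap}_\pm+2\kappa\eta\,wF .$$

**Step 4: conclusion.** Taking expectations in (9),
$$\frac{\kappa t}\eta\,\mathbb E[\operatorname{gap}_++\operatorname{gap}_-]\ge\delta_0-16\xi-20\kappa^2\eta\,wF\ge\frac{\delta_0}2,$$
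because each subtracted term is at most $\delta_0/4$. The test has probability $1/4$, and each sign has probability $1/2$. Hence
$$\mathrm{TEOG}\ge\frac{\eta\,\delta_0}{16\kappa t}=\frac{\Delta}{2048000\,\kappa^6H^3\,t}.$$
Since $t\le4.5\sqrt{1+\ln(\kappa H)}$, this is at least $c(\gamma,\kappa)\Delta$. ∎

## D Proofs of the separation

### D.1 Proof of Theorem 3

Let $\beta=m^{-1/2}$ and $c=\gamma(1-\beta)$. There is a root $s_0$, and there are absorbing states $u_1,\dots,u_m$. Action $k$ moves from $s_0$ to $u_k$. Let $\rho(s_0)=1-\beta$ and $\rho(u_k)=\beta/m$. Then
$$\nu^\pi(s_0)=(1-\gamma)(1-\beta),\qquad\nu^\pi(u_k)=c\,\pi(k|s_0)+\beta/m .$$
Draw $i,j$ independently and uniformly from $\{1,\dots,m\}$. The reward is $\mathbf 1\{a=j\}$ at $u_i$ and $\beta$ at all other states. Thus
$$J_r(\pi)=\beta+\nu^\pi(u_i)\big(\pi(j|u_i)-\beta\big),\qquad\max_\pi J_r(\pi)\ge c .$$
Up to a term independent of $\pi$,
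$$L_r(\pi)=c\,\pi(i|s_0)\big(\pi_\phi(j|u_i)-\beta\big)+\nu^\phi(u_i)\pi(j|u_i).\tag{10}$$

Both kinds of rule satisfy $\mathbb EL_r(\hat\pi_r)\ge\mathbb EL_r(\bar\pi)$ for some fixed policy $\bar\pi$. For an ascent rule, take $\bar\pi=\pi_\phi$. For a solver, compare $\theta_r$ with the solution of an independent task and average. The regularizer cancels, and $\bar\pi=\mathbb E\hat\pi_r$.

Let $p=\mathbb E\hat\pi_r(i|s_0)$. The expectation of (10) is at least $-c\beta/m$ at $\bar\pi$. At $\hat\pi_r$ it is at most $2/m-c\beta p$. So $cp\le(c+2/\beta)/m$, and
$$\mathbb EJ_r(\hat\pi_r)\le\beta+(1-\beta)\Big(cp+\frac\beta m\Big)\le\beta+\frac{(1-\beta)(1+2/\beta)}m\le\beta+\frac2{\beta m}=3\beta .$$
Therefore $\mathrm{TEOG}\ge c-3\beta\ge\gamma-4\beta$. ∎

### D.2 Proof of Proposition 2

Let $\pi_\phi$ be uniform, and let $\mu(s,a)=\nu^\phi(s)/|\mathcal A|$. For $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$, let $x_\theta$ be $\theta/\sqrt\mu$ minus its average over actions at each state. Define
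$$\pi_\theta(a|s)=\pi_\phi(a|s)\exp\big(x_\theta(s,a)+\gamma P(s,a)U_\theta-U_\theta(s)\big),$$
where $U_\theta$ is the unique solution of the soft Bellman equation $\sum_a\pi_\theta(a|s)=1$. This policy maximizes
$$J_{x_\theta}(\pi)-\sum_s\nu^\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_\phi(\cdot|s)\big)$$
over all policies [21]. It is smooth in $\theta$, by the implicit function theorem.

At $\theta=0$ we have $U_\theta=0$. The derivative of $U_\theta$ there, in direction $v$, is $G_\phi(x_v)_{\pi_\phi}=0$. So the derivative of $\ln\pi_\theta$ is $x_v$. By (1), the derivative of $J_r(\pi_\theta)$ is
$$\sum_{s,a}\mu\,x_vA_r^\phi=\langle v,\sqrt\mu A_r^\phi\rangle.$$
Hence $\theta'=\alpha\sqrt\mu A_r^\phi$ and $x_{\theta'}=\alpha A_r^\phi$.

By (1) again, $J_{x_{\theta'}}(\pi)=\alpha(J_r(\pi)-J_r(\pi_\phi))$. Thus $\pi_{\theta'}$ maximizes $\alpha J_r$ minus a penalty with values in $[0,\ln|\mathcal A|]$. The claim follows. ∎

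## E Limitations

The results concern finite environments with shared dynamics and stationary policies. The dependence of $c(\gamma,\kappa)$ on the horizon and coverage is not claimed to be tight, and the positive lower bounds in Theorem 1 are not explicit. Theorems 1 and 2 do not cover regularizers that depend on the test reward. Theorem 3 covers them when the resulting rule is an ascent rule. The constructions in Appendices B.4 and D.2 use the dynamics and establish expressive power only. We do not show that gradient-based meta-training finds them.
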